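# Oil Searching with Signs of Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oil searching problem a drilling budget has to be divided among $n$ locations, and a location reveals nothing until it gives oil. We study the problem when every unit of drilling also returns a reading, such as a core sample, a validation score or a test statistic. The locations are independent copies of an unknown Markov process with total yield at most 1. We assume that the process is monotone: of two locations at the same depth, the one with the higher reading has the better future.

We give one strategy that is nearly optimal for every such process. If an adversary that knows the process can collect expected yield $k$ with budget $B$, our strategy collects $k-O(k^{3/4}\,\mathrm{polylog}\,n)$ in expectation with the same budget. The bound depends neither on the number of possible readings nor on the depths involved. We also show that a loss of $\Omega(k^{2/3})$ is unavoidable in the worst case, and that without monotonicity almost the entire yield can be lost.

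## 1 Introduction

A driller who has had no success at a well must decide whether to go deeper or start elsewhere. McGregor, Onak and Panigrahy [1] formalized this as the oil searching problem, and noted that a researcher choosing among open problems faces the same decision. They showed that ignorance is nearly free when many successes are available. If an adversary that is told the set of depths can find $k$ sources with budget $B$, then a strategy that is told nothing can find $k-\tilde O(k^{5/6})$ with budget $B(1+o(1))$. Here and below, $\tilde O$ hides powers of $\log n$.

In that model all unsuccessful wells of the same depth look alike. In practice the decision to give up rests mostly on signs of progress. One project has produced partial results and another has not, or one experiment is close to significance and another is flat. An adversary that knows what these signs mean can drop poor locations early and spend heavily on a few survivors. It might seem that competing with it requires learning the meaning of each reading at each depth, although only a few locations can ever be drilled deep. We show that for independent Markov locations it is enough to know that higher readings are better.

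**Restarts and early stopping:** Without readings, finding a single success costs an oblivious strategy a logarithmic factor [1–3]. Cayci, Eryilmaz and Srikant [4] give regret bounds for learning a restart time, again without readings. Streeter [5] allows readings and derives the optimal restart policy for a known law. In his experiments model-free methods fall well short of that policy, and he leaves the gap for future work. Successive halving [6, 7] and Hyperband [8] keep a prescribed number of the best-looking candidates at each stage. We use the same kind of elimination, but learn the numbers. Goel, Dann and Brunskill [9] learn a stopping rule within a given class from full-length trajectories, which in our setting may be unaffordable.

**Multi-armed bandits:** With readings, each location is a Markovian bandit arm in the sense of Gittins [10]. For unknown arms, Gast, Gaujal and Khun [11] bound the regret over repeated episodes, with a polynomial dependence on the number of states. We have a single run, and the state space may be a continuum. Schmit, Shah and Johari [12] study how to make statistical discoveries quickly when experiments are plentiful and the prior on effects is known. A budgeted version of this task with an unknown prior is a special case of our problem.

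**The Problem:** We are given $n\ge2$ locations and an integer budget $B$. Each location is drilled one layer at a time, at cost 1 per layer, and we may switch between locations freely. Drilling layer $h$ reveals a *reading* $X_h\in[-\infty,\infty)$ and produces an observed *yield* $Y_h\ge0$. We set $X_0=0$. The locations are independent and have a common law with three properties.

- **(A1)** Given the past, the law of $(X_h,Y_h)$ depends only on $h$ and $X_{h-1}$.
- **(A2)** $\sum_h Y_h\le1$.
- **(A3)** If $x\ge x'$ are possible readings at the same depth, a location with reading $x$ can *imitate* one with reading $x'$. That is, as the real location is drilled, its outcomes and private coins can be used to generate, layer by layer, a sequence distributed as the continuation from $x'$. Counting from the current depth, the yield accumulated by this sequence never exceeds the real one.

All kernels and imitations are taken to be measurable. Property (A3) holds if single steps from $x$ and $x'$ can be coupled so that both the next readings and the next yields are ordered.

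It also holds in the following situation, which is closest to [1]. The readings form a possibly time-inhomogeneous chain on $\mathbb R\cup\{\text{oil}\}$, with oil as the top state. The chain is stochastically monotone [13], meaning that $\Pr[X_h>y\mid X_{h-1}=x]$ is nondecreasing in $x$. Reaching oil yields 1, and the exhausted location is then given reading $-\infty$. The quantile coupling provides the imitation. If the reading stays constant until oil appears, we recover oil searching with depths drawn from an arbitrary distribution.

The *adversary* knows the law and may use any adaptive strategy of expected cost at most $B$. Let $k$ be the supremum of its expected yield. An *oblivious* strategy knows only $n$ and $B$, and must never exceed the budget. We use the distributional adversary of [1, Section 3] because knowing the set of trajectories would be too much: a real-valued first reading could identify each location.

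**Our Contributions:** Our main result (Theorem 9) is an oblivious strategy with expected yield
$$k-\tilde O(k^{3/4})$$
for every law satisfying (A1)–(A3). It is therefore within a factor $1-\delta$ of the adversary once $k\ge\delta^{-4}\,\mathrm{polylog}\,n$. It uses readings only by comparing them at equal depths. We derive consequences for many-armed Bernoulli bandits and for sequential testing under arbitrary unknown priors (Corollary 10). In Section 4 we show that the exponent cannot be reduced below $2/3$, and that (A3) cannot be dropped. We do not determine the best exponent in $[2/3,3/4]$.

Section 2 reduces the problem to choosing how many locations to drill in each layer. Section 3 learns these numbers by multiplicative weights [14], estimating gradients from random perturbations as in [15]. There are two obstacles. First, the number of layers can be far larger than $k$. We perturb along dyadic intervals, an idea taken from private counting [16, 17], so that this number enters only logarithmically. Second, the yield of a finite batch of locations need not be concave in the numbers being learned. We prove the required first-order inequality directly, by adding one location to a batch of random size, in the spirit of the cavity method [18].

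## 2 Warm-up: Drilling with fixed quotas

In Sections 2 and 3 we assume $B\le n^2$. Appendix A shows that this costs only $O(1)$ in yield. Let $\ell=\lceil2\log_2n\rceil+1$. We write $a\lesssim a'$ for $a\le\ell^{O(1)}a'$, where the exponent is an absolute constant. Since $k\le n$, we may assume that $n$ is large.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell^2)}$. All variables whose expectations we take have second moments $n^{O(1)}$. Failures of polynomially many such events thus change these expectations by $n^{-\omega(1)}$, and we omit these terms. We use the Bernstein, Azuma and Efron–Stein inequalities in their standard forms [19].

A *rule* is a randomized strategy for one location. We write $\tau\ge0$ for its final depth and $r$ for its expected yield. Any strategy for $N$ locations gives a rule: put the real location in a random position and simulate the others. The strategy then has expected yield $Nr$, and drills layer $h$ in $N\Pr[\tau\ge h]$ locations on average. Conversely, a rule can be applied to all locations independently. Hence
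$$k=\sup\{nr:\ nE[\tau]\le B\}\le\min\{n,B\}.$$
Moreover, any strategy with $N$ locations and expected cost $C$ has expected yield at most
$$k\cdot\max\{N/n,\ C/B\}.\tag{1}$$
To see this, let $s$ be the maximum in (1), and apply the corresponding rule to each of the $n$ locations with probability $N/(sn)$.

---
**Algorithm 1:** The tournament on $N$ locations with integer quotas $q=(q_1,\dots,q_L)$.

For $h=1,\dots,L$: among the locations now at depth $h-1$, drill layer $h$ in the $q_h$ with the highest readings, or in all of them if there are fewer. Break ties at random, and treat a negative quota as zero.

---

Let $G(N,q)$ be the expected yield of the tournament. Write $\mathbf 1_I$ for the indicator vector of a set $I$ of layers, and $\mathbf 1_j$ for that of $[j]=\{1,\dots,j\}$.

Our first lemma says that the quotas are the only thing to be learned. Greedy choices are known to be optimal in other monotone models, such as that of [20]. Here the competing strategy may drill in any order.

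**Lemma 1.** *Consider a strategy for $N$ locations that may know the law, drills layer $h$ in at most $q_h$ locations for each $h\le L$, and never drills deeper than $L$. Its yield is stochastically dominated by that of the tournament. In particular, $G$ is nondecreasing in $N$ and $q$.*

*Proof.* We use backward induction on $h$, starting from any finite set of locations at depth $h-1$ with given readings. There is nothing to prove for $h=L+1$. For $h\le L$, rank the locations so that rank 1 has the highest reading. Let $m$ be the smaller of $q_h$ and the number of locations.

Given a strategy $\mathcal A$, define $\mathcal A'$ as follows. It drills layer $h$ at ranks $1,\dots,m$ and sets the outcomes aside unread. It then runs $\mathcal A$ on simulated copies of the locations. When $\mathcal A$ first drills the copy of rank $i$, that copy is assigned the free real location with the largest rank number not exceeding $\min\{i,m\}$. This real location imitates the copy from then on.

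Such a location always exists. Suppose not, and let $1,\dots,t$ be the maximal initial run of occupied ranks, so that $t\ge\min\{i,m\}$. Since $\mathcal A$ drills at most $m$ copies, $t<m$, and therefore $i\le t$. Rank $t+1$ has always been free, so the $t$ occupants all came from copies of rank at most $t$. Together with the current copy, this gives $t+1$ copies of rank at most $t$, which is impossible.

The outcomes of each real location are unread when it is assigned, so the simulated run of $\mathcal A$ has the correct law. By (A3), $\mathcal A'$ earns at least as much as this run. Given the outcomes in layer $h$, the rest of $\mathcal A'$ is a strategy for $m$ locations at depth $h$ that obeys the remaining quotas. The induction hypothesis finishes the proof. □

**Lemma 2.** *If all quotas are at least 1, then every rule with $\tau\le L$ satisfies*
$$G(N+1,q)\ge r+\sum_{j=0}^L\Pr[\tau=j]\,G(N,q-\mathbf 1_j).$$

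*Proof.* Apply the rule to one location, run the tournament on the others with the leftover quotas, and use Lemma 1. □

Changing one quota can change all later rankings. Nevertheless, its effect on the expected yield is small. Let $H_N=\sum_{i\le N}1/i$.

**Lemma 3.** *If $q\le q'\le q+u\mathbf 1_L$, then $G(N,q')-G(N,q)\le uH_N$. If also $q_h\ge\mu>0$ wherever $q_h\ne q'_h$, then $G(N,q')-G(N,q)\le(u/\mu)\,G(N,q')$.*

*Proof.* We may assume $q\ge0$. Put the locations in a uniformly random order and follow the tournament with quotas $q'$. Let $D_h$ be the set it selects for layer $h$, and call $D_h$ *overfull* if $|D_h|>q_h$. When this happens, declare the first $|D_h|-q_h\le u$ members of $D_h$ in the random order *virtual*. Virtual locations are simulated from then on instead of being drilled. The real drilling obeys $q$, so by Lemma 1 it suffices to bound the expected yield of the virtual locations.

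The combined real and simulated run has the law of the tournament with quotas $q'$, and is independent of the random order. Condition on this run. The sets $D_h$ are nested, so we can list the locations so that every $D_h$ is an initial segment.

If the $i$-th location of this list becomes virtual, then it is among the first $u$, in the random order, of the last overfull set $D$ containing it. This has probability at most $u/|D|$. Always $|D|\ge i$, which with (A2) gives the first bound. Under the second hypothesis $|D|\ge\mu$, which gives the second. □

We also need concentration with no polynomial dependence on $L$. For $q\in\mathbb R_{\ge0}^L$, let
$$\Phi(N,q)=\sup\{Nr:\ \tau\le L,\ N\Pr[\tau\ge h]\le q_h\text{ for all }h\in[L]\}.$$
This is the best expected yield when the quotas need only hold on average. Thus $G\le\Phi$, and $\Phi$ obeys the bound (1) with $C=\sum_hq_h$.

**Lemma 4.** *Let $N,L\le n^{O(1)}$, let all quotas be at least 1, and put $\Phi=\Phi(N,q)$. W.o.p. the yield $f$ of the tournament is within $O(\ell\sqrt\Phi+\ell^2)$ of both $\Phi$ and $G(N,q)$.*

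*Proof.* Since $0\le f\le N$, it suffices to compare $f$ with $\Phi$.

For the upper tail, note that $\Phi(N,\cdot)$ is nondecreasing, and is concave because rules can be mixed. It therefore has a supergradient $\lambda\ge0$ at $q$. Regard $\lambda_h$ as the price of drilling layer $h$. Let $V_h(x)\ge0$ be the best expected future yield minus prices, up to depth $L$, from depth $h$ and reading $x$. Every rule with $\tau\le L$ satisfies
$$Nr\le\Phi+\sum_h\lambda_h\,(N\Pr[\tau\ge h]-q_h),$$
so $NV_0(0)+\langle\lambda,q\rangle\le\Phi$.

For a location $i$ at depth $h$, let $U_i$ be its yield so far plus $V_h(X_h)$. Drilling its next layer raises $U_i$ by at most $\lambda_{h+1}$ in expectation. Hence, for $t>0$,
$$e^{-t\cdot(\text{prices paid})}\prod_i(1+tU_i)$$
is a supermartingale. It starts at no more than $e^{tNV_0(0)}$. Since $1+ty\ge(1+t)^y$ for $y\in[0,1]$, it ends at no less than $(1+t)^fe^{-t\langle\lambda,q\rangle}$. Thus $E[(1+t)^f]\le e^{t\Phi}$. The right side is the generating function of a Poisson variable with mean $\Phi$, so the Poisson Chernoff bound gives the upper tail.

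For the lower tail, take a feasible rule with $Nr\ge\Phi-1$. Put $\mu_h=N\Pr[\tau\ge h]$ and $r_h=N\,E[Y_h;\tau\ge h]$. By (A2), $\mu_h\ge\sum_{i\ge h}r_i$. Modify the rule by drawing one uniform $\xi\in[0,1]$ and stopping before layer $h$ if $\xi<\delta_h=\min\{1,\ell/\sqrt{\mu_h}\}$. The $\delta_h$ are nondecreasing, so over $N$ locations the expected yield lost is
$$\sum_h\delta_hr_h\le\ell\sum_{h:\,r_h>0}\frac{r_h}{\sqrt{\sum_{i\ge h}r_i}}\le2\ell\sqrt\Phi.$$

Apply the modified rule independently to all $N$ locations. The number drilled in layer $h$ is binomial with mean $\max\{0,\mu_h-\ell\sqrt{\mu_h}\}$, so w.o.p. it is at most $\mu_h\le q_h$. The total yield is a sum of independent variables in $[0,1]$, so w.o.p. it is at least $\Phi-O(\ell\sqrt\Phi+\ell^2)$. Halt this strategy if it is about to violate a quota, and apply Lemma 1. □

## 3 Learning the quotas when the law is unknown

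The main theorem is trivial if $k\lesssim1$. We therefore assume that $k$ exceeds a sufficiently large power of $\ell$. We first analyze the algorithm with an unlimited supply of locations and drilling, and restore the limits in Section 3.3.

### 3.1 Estimating the adversary's yield

---
**Algorithm 2:** For estimating $1/k$.

For $s=1/n,\,2/n,\,4/n,\dots$: run the tournament on $sn$ fresh locations with quotas $\lceil sB/h\rceil$ for $h\le sB$. If its yield is at least $\ell^3$, return $s$.

---

**Lemma 5.** *W.o.p. Algorithm 2 returns $s$ with $1\le sk\le4\ell^3$, and uses an $\tilde O(1/k)$ fraction of the locations and of the budget.*

*Proof.* Fix $s\le1$. By Markov's inequality, a rule with $nE[\tau]\le B$ satisfies $sn\Pr[\tau\ge h]\le sB/h$. Truncating it at depth $\lfloor sB\rfloor$ loses at most 1 in expected yield over $sn$ locations. The quotas sum to at most $2\ell sB$. Together with (1), this gives $sk-1\le\Phi\le2\ell sk$.

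By Lemma 4, w.o.p. the test fails whenever $sk<1$ and succeeds if $sk\ge2\ell^3$. The first value of $s$ has $sk\le1$, and the resources used are bounded by geometric series. □

Condition on such a value of $s$, and set
$$\epsilon=s^{1/4},\qquad T=\lfloor\epsilon^{-2}\rfloor,\qquad \nu=\frac n{2T},\qquad\beta=\frac B{2T},\qquad b=\frac k{2T}.$$
We will run $2T$ tournaments, each with about $\nu$ locations and budget $\beta$ on average. Their target yield $b$ is used only in the analysis. We have
$$\epsilon^{-4}\le k\lesssim\epsilon^{-4},\qquad \tfrac12\epsilon^{-2}\le b\lesssim\epsilon^{-2},\qquad \nu,\beta\ge b.$$
Let $L$ be the largest power of two not exceeding $\epsilon\beta$.

### 3.2 A single round

A *rig of reach $j$* adds 1 to each of the first $j$ quotas, so it costs at most $j$. The algorithm maintains a probability vector $\pi$ on $[L]$, where $\pi_j$ is the share of the budget spent on rigs of reach $j$. Given $\pi$, define
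$$\alpha_j=\frac{\beta\pi_j}{j},\qquad m_h=\frac{\epsilon\beta}{h}+\sum_{j\ge h}\alpha_j,\qquad w_h=\ell+\epsilon\sqrt{\frac{\beta m_h}{h}}.$$
Roughly, $m_h$ is the quota in layer $h$ and $w_h$ is the size of its perturbation. Both are nonincreasing in $h$. Since $1\le\epsilon\beta/h\le m_h\le2\beta/h$, we have
$$\max\Big\{\frac{\epsilon m_h}2,\ \frac{\epsilon^{3/2}\beta}h\Big\}\le w_h\le(\ell+2)\frac{\epsilon\beta}h.\tag{2}$$
Since $m_j\ge1+\sum_{i\ge j}\alpha_i$, comparison with an integral gives
$$\sum_j\alpha_j/m_j\le\ln(1+\beta)\le\ell.\tag{3}$$

A *dyadic interval* is a subset of $[L]$ of the form $\{i2^a+1,\dots,(i+1)2^a\}$. Each layer lies in at most $\ell$ of them. For each $j$, fix a partition $\mathcal D_j$ of $[j]$ into at most $\ell$ dyadic intervals. Put $w_I=w_{\max I}$.

---
**Algorithm 3:** One round with budget shares $\pi$.

1. Draw $S$ from the exponential distribution with mean 1. Given $S$, draw independent $N\sim\mathrm{Poisson}(S\nu)$ and $A_j\sim\mathrm{Poisson}(S\alpha_j)$ for $j\in[L]$. Set
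$$q^\circ_h=\sum_{j\ge h}A_j+\lceil\ell^5\epsilon\beta/h\rceil.$$
2. For each dyadic interval $I$, draw an independent integer $Z_I$ with $\Pr[Z_I=z]\propto e^{-|z|/w_I}$. Set $q_h=q_h^\circ+\sum_{I\ni h}Z_I$. Form $q'$ from the same $q^\circ$ with independent noise.
3. Run tournaments with quotas $q$ and $q'$, each on $N$ fresh locations. Let $f$ and $f'$ be their yields.
4. For each $j\in[L]$, return
$$\hat g_j=\frac\beta j\,(f-f')(1-\Lambda_j),\qquad\text{where }\ \Lambda_j=\prod_{I\in\mathcal D_j}e^{(|Z_I|-|Z_I+1|)/w_I}.$$

---

Throughout this subsection $\pi$ is fixed, and all bounds are uniform in $\pi$. Define
$$p_j=E[G(N,q)-G(N,q-\mathbf 1_j)],\qquad g_j=\beta p_j/j.$$
Thus $p_j$ is the marginal value of a rig of reach $j$. By Lemmas 1 and 3, $0=p_0\le p_1\le\dots\le p_L\lesssim1$.

Shifting $q$ by $\mathbf 1_j$ amounts to shifting $Z_I$ by 1 for each $I\in\mathcal D_j$, and these intervals have $w_I\ge w_j\ge\ell$. Hence, for every function $\psi\ge0$,
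$$e^{-\ell/w_j}E[\psi(N,q)]\le E[\psi(N,q\pm\mathbf 1_j)]\le e^{\ell/w_j}E[\psi(N,q)].\tag{4}$$

Call an integer vector *admissible* if, for every $h$, its $h$-th coordinate is within $\ell^3w_h$ of $q_h^\circ$. W.o.p. $|Z_I|\le\ell^2w_I$ for all $I$, so $q$ is admissible, and likewise $q'$. Let $\rho_h=w_h\min\{1,b/m_h\}$. From the definition of $w_h$,
$$\rho_h\le\ell+\sqrt\epsilon\,b\lesssim\sqrt\epsilon\,b,\qquad w_h\rho_h\le2\ell^2+2\epsilon^2b\,\frac\beta h\lesssim\frac\beta h.\tag{5}$$

**Lemma 6.** *W.o.p. the outcome of Step 1 has the following properties.*

*(a) Every admissible vector $a$ has all coordinates at least 1, and $\Phi(N,a)\lesssim b$.*

*(b) If two admissible vectors agree beyond layer $h$ and differ by $\tilde O(w_h)$ in each coordinate, then their values of $G(N,\cdot)$ differ by $\tilde O(\rho_h)$.*

*Proof.* By the exponential tail and Bernstein's inequality, w.o.p.
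$$S\le\ell^2,\qquad N\le2S\nu+\ell^2,\qquad\sum_jjA_j\le2S\beta+\ell^2L,$$
and $\sum_{j\ge h}A_j\ge\frac S2\sum_{j\ge h}\alpha_j-\ell^2$ for all $h$. Let $a$ be admissible. By (2) and $\epsilon\beta/h\ge1$,
$$a_h\ge\frac S2\sum_{j\ge h}\alpha_j+\frac{\ell^5}2\cdot\frac{\epsilon\beta}h\ge\max\Big\{1,\ \frac{(S+\epsilon)m_h}2\Big\}.$$
Also $N\lesssim(S+\epsilon)\nu$ and $\sum_ha_h\lesssim(S+\epsilon)\beta$. By (1), $\Phi(N,a)\lesssim(S+\epsilon)b$, which proves (a).

For (b), apply both parts of Lemma 3 to the coordinatewise minimum and maximum of the two vectors, which are admissible. We may take $\mu=(S+\epsilon)m_h/2$, and then $G/\mu\lesssim b/m_h$. □

The next lemma takes the place of concavity. It says that a round can fall well short of $b$ only if some reallocation of the budget has a large marginal value. This is why $S$ was chosen to be exponential.

**Lemma 7.** *There is a vector $\pi^*\ge0$ with $\sum_j\pi^*_j\le1$, not depending on $\pi$, such that*
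$$E[f]\ge b-\langle g,\pi^*-\pi\rangle-\tilde O(1/\epsilon).$$
*Moreover, $\langle g,\pi\rangle\lesssim b$.*

*Proof.* Take a rule with $nE[\tau]\le B$ and $nr\ge k-1$, and truncate it at depth $L$. Truncation reduces $\nu r$ by at most $\beta/L\le2/\epsilon$, so afterwards $\nu r\ge b-3/\epsilon$. For the truncated rule set $\pi_j^*=\nu j\Pr[\tau=j]/\beta$. These numbers sum to at most 1.

Let $\Delta=E[G(N+1,q)-G(N,q)]\ge0$ be the marginal value of a location. Lemmas 2 and 6(a) give
$$\nu\Delta\ge\nu r-\nu\sum_j\Pr[\tau=j]\,p_j\ge b-3/\epsilon-\langle g,\pi^*\rangle.\tag{6}$$

Now let $\varphi(t)=E[G(N,q)\mid S=t]$. Since $0\le\varphi(t)\le t\nu$, integration by parts gives $E[\varphi(S)]=E[\varphi'(S)]$. The derivative of a Poisson expectation with respect to its mean is the expected effect of adding one point. Therefore
$$E[f]=\nu\Delta+\sum_j\alpha_jp_j^+,\qquad\text{where }\ p_j^+=E[G(N,q+\mathbf 1_j)-G(N,q)].\tag{7}$$

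Applying (4) to $\psi(N,q)=G(N,q)-G(N,q-\mathbf 1_j)$ gives $p_j^+\ge e^{-\ell/w_j}p_j$. By (2), (3) and $p_j\lesssim1$,
$$\sum_j\alpha_jp_j^+\ge\sum_j\alpha_jp_j-\frac{2\ell}\epsilon\sum_j\frac{\alpha_jp_j}{m_j}\ge\langle g,\pi\rangle-\tilde O(1/\epsilon).$$
Substituting this and (6) into (7) proves the first claim. Since $p_j\le e\,p_j^+$, (7) also gives $\langle g,\pi\rangle\le e\,E[f]$, which is $\tilde O(b)$ by Lemma 6(a). □

We now show that two tournaments suffice to estimate all $L$ marginal values. Let $\Gamma=g_1+g_2+g_4+\dots+g_L$.

**Lemma 8.** *For every $j$ we have $E[\hat g_j]=g_j$, and w.o.p. $|\hat g_j|\lesssim\epsilon^{-3}$. Furthermore,*
$$E\Big[\sum_j\pi_j\hat g_j^2\Big]\lesssim\epsilon^{-2}(b+\Gamma).$$

*Proof.* We abbreviate $G(N,\cdot)$ to $G$.

*Mean.* The factor $\Lambda_j$ is the likelihood ratio for increasing $Z_I$ by 1 for all $I\in\mathcal D_j$. Hence $E[\Lambda_j]=1$ and $E[G(q)\Lambda_j]=E[G(q-\mathbf 1_j)]$. The conditional mean of $f$ given Steps 1 and 2 is $G(q)$, and $f'$ is independent of $\Lambda_j$. So $E[\hat g_j]=g_j$. We also record that
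$$|1-\Lambda_j|\le2\ell/w_j.\tag{8}$$

*Range.* By Lemmas 4 and 6(a), w.o.p.
$$|f-G(q)|+|f'-G(q')|\lesssim\sqrt b.\tag{9}$$
Split $[L]$ into $O(\ell)$ intervals on each of which both $h$ and $m_h$ vary by at most a factor of 2. On each of them $w_h$ also varies by at most a factor of 2. Change $q$ into $q'$ one interval at a time. By Lemma 6(b) and (5), w.o.p. $|G(q)-G(q')|\lesssim\sqrt\epsilon\,b$. With (9), this gives $|f-f'|\lesssim\sqrt\epsilon\,b$. Now (8) and (2) give $|\hat g_j|\lesssim b/\epsilon\lesssim\epsilon^{-3}$.

*Second moment.* By (8), (3) and $w_j^2\ge\epsilon^2\beta m_j/j$,
$$\sum_j\pi_j\hat g_j^2\le4\ell^2\epsilon^{-2}(f-f')^2\sum_j\frac{\alpha_j}{m_j}\lesssim\epsilon^{-2}(f-f')^2.$$
In view of (9), it remains to show that $E[(G(q)-G(q'))^2]\lesssim\Gamma$.

Let $q^I$ be obtained from $q$ by resampling $Z_I$. The Efron–Stein inequality, applied conditionally on Step 1, gives
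$$E[(G(q)-G(q'))^2]\le\sum_IE[(G(q)-G(q^I))^2].$$
Fix $I=\{a+1,\dots,h\}$. By Lemma 6(b), w.o.p. $|G(q)-G(q^I)|\lesssim\rho_h$. With all other variables fixed, $G(q)$ is a nondecreasing function $\chi$ of $Z=Z_I$. For an independent copy $\tilde Z$,
$$
\begin{aligned}
E|\chi(Z)-\chi(\tilde Z)|&=2\sum_z(\chi(z)-\chi(z-1))\Pr[Z<z]\Pr[Z\ge z]\\
&\le4w_h\,E[\chi(Z)-\chi(Z-1)].
\end{aligned}
$$
The inequality holds because one of the two tails is at most $\Pr[Z=z]/(1-e^{-1/w_h})\le2w_h\Pr[Z=z]$. Next, (4) with the shift $-\mathbf 1_a$ (no shift if $a=0$) gives
$$E[G(q)-G(q-\mathbf 1_I)]\le e\,E[G(q-\mathbf 1_a)-G(q-\mathbf 1_h)]=e\,(p_h-p_a).$$
Combining these three bounds with (5), we obtain
$$E[(G(q)-G(q^I))^2]\lesssim w_h\rho_h(p_h-p_a)\lesssim\frac\beta h\,(p_h-p_a).$$

Fix a power of two $j\le L$ and a length. The dyadic intervals of that length with $j/2<\max I\le j$ are disjoint subsets of $[j]$. Their terms therefore sum to $\tilde O(\beta p_j/j)=\tilde O(g_j)$. Summing over $j$ and over the at most $\ell$ lengths gives $\tilde O(\Gamma)$. □

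### 3.3 Extending to the whole budget

---
**Algorithm 4:** For searching with budget $B$ when the law is unknown.

1. Run Algorithm 2, and compute $\epsilon,T,\nu,\beta$ and $L$. Set $\eta=\epsilon^3/\ell^{c}$, where $c$ is a sufficiently large absolute constant. Let $\pi$ be uniform on $[L]$.
2. Repeat $T$ times: run Algorithm 3, multiply each $\pi_j$ by $e^{\eta\hat g_j}$, and normalize $\pi$.

Halt at any point if the locations or the budget run out.

---

**Theorem 9.** *Let the $n$ locations be independent with a common law satisfying (A1)–(A3). Let $k$ be the supremum of the expected yield of strategies that know the law and have expected cost at most $B$. There is an oblivious strategy, the same for all such laws, that never spends more than $B$ and has expected yield at least $k-\tilde O(k^{3/4})$.*

*Proof.* We use Algorithm 4, preceded by the reduction of Appendix A if $B>n^2$. First ignore the resource limits. A superscript $t$ refers to round $t$, and Lemmas 7 and 8 are applied conditionally on earlier rounds. The powers of $\ell$ in those lemmas do not depend on $c$.

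For large $c$, w.o.p. all $|\eta\hat g_j^t|\le1$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to the normalizing factors. This gives the usual multiplicative weights inequality: for every $j$,
$$\sum_t\hat g_j^t-\sum_t\langle\hat g^t,\pi^t\rangle\le\frac{\ln L}\eta+\eta\sum_t\sum_i\pi_i^t(\hat g_i^t)^2.$$
Put $M=\max_j\sum_tE[g_j^t]$ and $P=\sum_tE\langle g^t,\pi^t\rangle$. Then $\sum_tE[\Gamma^t]\le\ell M$. Taking expectations and using Lemma 8, we get for large $c$
$$M-P\le\ell/\eta+\epsilon\,(Tb+M).$$
By Lemma 7, $P\lesssim Tb\le k$. Since $\epsilon\le1/2$ and $\ell/\eta\lesssim\epsilon^{-3}\le k$, it follows that $M\lesssim k$. Substituting back gives $M-P\lesssim\epsilon^{-3}$.

Since $\sum_tE\langle g^t,\pi^*\rangle\le M$ and the two tournaments of a round have the same law, Lemma 7 bounds the expected total yield from below by
$$2Tb-2(M-P)-\tilde O(T/\epsilon)\ge k-\tilde O(\epsilon^{-3}).$$

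Now restore the limits. A round uses $2N$ locations. This number has conditional mean $n/T$ and is w.o.p. $\tilde O(n/T)$. The cost of a round is w.o.p. at most $2\sum_jjA_j+\tilde O(\epsilon\beta)$. The first term has conditional mean $B/T$ and is w.o.p. $\tilde O(B/T)$.

Apply Azuma's inequality to these variables truncated at their w.o.p. bounds, and use Lemma 5. W.o.p., for every $t$, the fraction of each resource used by the end of round $t$ is at most
$$t/T+\tilde O(\epsilon+T^{-1/2})=t/T+\tilde O(\epsilon).$$
So only the last $\tilde O(\epsilon T)$ rounds can be affected. Each has expected yield $\tilde O(b)$, so together they account for $\tilde O(\epsilon k)=\tilde O(\epsilon^{-3})$. Finally, $\epsilon^{-3}\le k^{3/4}$. □

**Corollary 10.** *In each of the following settings there are $n$ candidates, with parameters drawn independently from an arbitrary prior, and a total of $B$ samples. In each, one strategy that does not know the prior achieves the stated bound in expectation.*

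*(a) The candidates are Bernoulli arms, each of which may be pulled at most $D$ times. If the Bayes-optimal expected number of successes is $R$, the strategy obtains $R-\tilde O(D^{1/4}R^{3/4})$.*

*(b) A candidate with effect $\theta$ produces independent $\mathcal N(\theta,1)$ samples. It counts as a discovery when its running sum first exceeds a prescribed boundary, which may depend on the number of samples. If the Bayes-optimal expected number of discoveries is $R$, the strategy obtains $R-\tilde O(R^{3/4})$.*

*Proof.* Take the running sum as the reading. Together with the depth it determines the posterior, which gives (A1). A larger sum at the same depth raises the posterior in likelihood ratio order, so it makes the next sample stochastically larger.

In (a), give yield $1/D$ to each success up to depth $D$. Coupling the next samples orders both the readings and the yields. In (b), treat crossing the boundary as reaching oil, which gives a stochastically monotone chain. Thus (A2) and (A3) hold in both cases.

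Apply Theorem 9, noting that $k\ge R/D$ in (a) and $k\ge R$ in (b), and that $\max\{0,k-Ck^{3/4}\}$ is nondecreasing in $k$ for every $C$. □

## 4 Lower bounds

We construct a process with many kinds of setback. After each kind, continuing is either slightly profitable or slightly wasteful, and there are too few locations to tell which.

**Theorem 11.** *Let $D\ge2$ be even, $n=D^3$ and $B=D^4/4$. For every oblivious strategy there is a law satisfying (A1)–(A3), with $k=\Theta(n)$, on which its expected yield is at most $k-\Omega(k^{2/3})$.*

*Proof.* Put $\theta=1-1/D$, so that $\theta^D\ge1/4$, and put $\lambda=1/(10D)$. Define
$$v_D=\lambda,\qquad v_h=v_{h+1}+\lambda\theta^{-(D-h)}\quad(0\le h<D).$$
Consecutive values differ by between $\lambda$ and $4\lambda$. Thus $v_0\le1/2$, and $v_j\ge1/20+\lambda$ for $j\le D/2$. Let $\delta=\gamma\lambda$ for a small constant $\gamma\le1/2$. Choose independent uniform signs $\sigma_1,\dots,\sigma_{D/2}$, and set all other $\sigma_j$ to 0.

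In each layer $h\le D$, a *setback* occurs independently with probability $1/D$ and changes the reading to $-h$. Otherwise the reading stays the same. Layer $D+1$ yields 1 with probability $v_j+\sigma_j\delta$ if the reading is $-j$, and there is no other yield. These probabilities are nonincreasing in $j$, so coupling the setbacks verifies (A3).

Give a location with reading $-j$ the potential $\theta^{D-h}(v_j-v_h)$ at depth $h\le D$, and the potential $v_j$ at greater depths. The potential is nonnegative, and it is zero at the start and just after a setback. By the definition of $v$, drilling any of the first $D+1$ layers raises it by exactly $\lambda$ in expectation.

Let $M_j$ be the number of locations with reading $-j$ in which layer $D+1$ is drilled. Any strategy of expected cost at most $B$ has expected yield
$$\sum_j(v_j+\sigma_j\delta)E[M_j]\le\lambda B+\delta\sum_j\sigma_jE[M_j].\tag{10}$$
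Equality holds if its expected cost is exactly $B$, it never goes beyond layer $D+1$, and it stops earlier only at zero potential.

Consider the rule that drills through layer $D+1$ unless a setback occurs in a layer $j$ with $\sigma_j\ne1$, in which case it stops. Its expected cost lies between $D/4=B/n$ and $2D$. The adversary can therefore apply it to each location with some probability in $[1/8,1]$ and spend exactly $B$ in expectation. Then $M_j=0$ when $\sigma_j=-1$, while
$$E[M_j]\ge\frac n8\cdot\frac{\theta^{D-1}}D\ge\frac n{32D}\qquad\text{when }\sigma_j=1.$$
Hence $n/40=\lambda B\le k\le n$ for every $\sigma$, and the average of $k$ over $\sigma$ is at least $\lambda B+\delta n/128$.

Now consider an oblivious strategy, and generate all trajectories in advance. Fix $j\in[D/2]$, and let $N_j$ be the number of locations whose reading at depth $D$ is $-j$. Condition on the strategy's coins, all setbacks, the other signs, and the yields of all other locations. Then $M_j\in[0,N_j]$ is a function of $N_j$ independent bits with mean $v_j+\sigma_j\delta\in[1/20,3/4]$.

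By Pinsker's inequality, the two possible laws of these bits have total variation distance $O(\delta\sqrt{N_j})$. Since $N_j$ is binomial with mean at most $D^2$, averaging over $\sigma$ as well gives
$$E[\sigma_jM_j]\le O(\delta)\,E[N_j^{3/2}]=O(\delta D^3).$$
The sum over $j$ is $O(\gamma n)$. By (10), the average yield of the strategy is at most $\lambda B+O(\gamma)\,\delta n$. For small enough $\gamma$, its average loss is at least $\delta n/256=\Omega(n^{2/3})$. Some $\sigma$ has at least this loss. □

**Theorem 12.** *For every integer $k\ge2$, let $n=k^4$ and $B=2n$. For every oblivious strategy there is a law satisfying (A1) and (A2) on which the adversary's value is $k$ and the strategy's expected yield is at most $4/k$.*

*Proof.* Let $D=k^3$. The first reading is uniform on $[D]$ and never changes. A location yields 1 in layer $D$ if its reading equals a secret value $x^*$, and otherwise yields nothing. The adversary drills one layer everywhere and completes the locations with reading $x^*$. At expected cost at most $2n$ it collects all the oil, which is $k$ in expectation.

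An oblivious strategy can complete at most $B/D=2k$ locations, and it behaves in the same way for all $x^*$ until its first success. For uniformly random $x^*$, it therefore succeeds at all with probability at most $2k/D$. Its expected yield is at most $4k^2/D=4/k$. □

## A Reduction to a Polynomial Budget

**Lemma 13.** *It suffices to prove Theorem 9 for $B\le n^2$.*

*Proof.* Suppose $B>n^2$, and merge each block of $d=\lceil B/n^2\rceil$ consecutive layers into one. A merged layer reports the last reading and the total yield of its block. The new budget $B'=\lfloor B/d\rfloor$ lies between $n^2/2-1$ and $n^2$.

The merged process satisfies (A1) and (A2). The outcomes inside a block can be resampled, with private coins, from their conditional law given the block's starting reading, last reading and total yield. Imitations therefore carry over, which gives (A3).

Rules carry over in the same way. A rule with final depth $\tau$ becomes one with final depth $\lceil\tau/d\rceil$ and no smaller yield. If $nE[\tau]\le B$, its new expected cost over $n$ locations is at most $B'+n+1$. Applying it with probability $B'/(B'+n+1)=1-O(1/n)$ restores the budget. Since $k\le n$, the adversary's value in the merged problem lies between $k-O(1)$ and $k$. Finally, any oblivious strategy for the merged problem can be run in the original one at cost at most $dB'\le B$. □
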